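\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\algsetup{linenodelimiter=.}

\newcommand{\mi}{\mathit{min}}
\newcommand{\ma}{\mathit{max}}
\newcommand{\fun}[1]{\textsl{#1}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1}\ }

\title{Weakness of Depletable Channels:\\ Linear-Time Checking and Exact Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study directed networks in which messages follow arbitrary walks from a source to a sink and drain the nodes they visit. A graph is \emph{weak} if, for some initial charges, a non-maximum flow can disconnect it. Cenciarelli, Gorla and Salvo characterized weakness through minimal separators and checked it in time ${\cal O}(n^5)$. We describe the structure of all non-weak graphs and check weakness in linear time, with a certificate for either answer. We then determine the worst-case ratio between a maximum flow and a disconnecting one: it is the largest number of visits that a walk can pay to one minimal separator. For every $k$, we decide in time $n^{{\cal O}(k^2)}$ whether this ratio is at most $k$. Under the Exponential Time Hypothesis, the quadratic growth of the exponent is optimal, even for acyclic graphs. Finally, we check in linear time the analogue of weakness for capacities on edges.
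\end{abstract}

\section{Introduction}

In a network of battery-powered devices, the amount of information that can be delivered depends on how it is routed. \emph{Depletable channels} \cite{CGS09} isolate this phenomenon. The network is a directed graph, each intermediate node holds an integer charge, and forwarding a message costs one unit. Nobody coordinates the routing, so a message may follow any walk from the source $s$ to the sink $t$.

As an example, take $q$ relays $x_1,\dots,x_q$ of charge 1. Each of them hears $s$ and is heard by $t$, so $q$ messages can be delivered. Suppose that, in addition, every $x_i$ with $i<q$ is heard by $x_{i+1}$. Then one message travelling along $s\,x_1\cdots x_q\,t$ drains the whole network. Two questions arise for a given topology: can throughput be lost in this way, and by what factor?

The first question is the main subject of the paper by Cenciarelli, Gorla and Salvo \cite{CGS16}, who call a graph \emph{weak} when the answer is positive. They prove that this happens exactly when some walk visits a minimal vertex separator twice. They test the condition in time ${\cal O}(n^5)$ on graphs with $n$ vertices, by generating chains of separators. Their later work \cite{CGS18,CGS19,SGC18} develops the model and also gives a polynomial test for \emph{edge-weakness}, the analogous notion for capacities on edges. We know of no earlier linear-time test for either property on general directed graphs, nor of an algorithm for the second question. (A third property studied in \cite{CGS16}, vulnerability to Braess's paradox, has its own literature, see e.g.\ \cite{MS23}, and is not treated here.)

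The work closest to the second question concerns the \emph{serial-parallel width} \cite{MP18,DM18}, the largest number of edges shared by a simple $st$-path and a minimal edge cut. Deligkas and Meir \cite{DM18} characterize the acyclic graphs of width at most $k$ by finitely many forbidden minors, which leads to a polynomial test on acyclic graphs for fixed $k$. Our parameter is its counterpart for vertices and walks, and it presents a further difficulty. In an acyclic $st$-graph every edge lies in a minimal edge cut, whereas we show that it is NP-complete to tell whether a vertex lies in a minimal separator.

Let $m$ be the number of edges and $\rho(G)$ the worst-case loss factor of a graph $G$. Our contributions are the following.

1. In Section~\ref{sec:degree}, we show that $\rho(G)$ is the largest number of visits of a walk to a minimal separator. We also show that a graph is not weak if and only if it has a \emph{skeleton}: an induced line graph of a series-parallel multigraph, to which the other vertices add no new connection.

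2. In Section~\ref{sec:linear}, we check weakness in time ${\cal O}(n+m)$. The algorithm returns either a skeleton or a minimal separator that some walk visits twice.

3. In Section~\ref{sec:xp}, we decide whether $\rho(G)\le k$ in time ${\cal O}(k^2m\,n^{(k+1)^2})$, for every $k\geq2$. No algorithm takes time $f(k)\,n^{o(k^2)}$, unless the Exponential Time Hypothesis (ETH) fails. Moreover, deciding whether $\rho(G)=\infty$ is NP-complete.

4. In Section~\ref{sec:edge}, we check edge-weakness in time ${\cal O}(n+m)$.

The main text explains the ideas; complete proofs are in the Appendix.

\section{Inefficiency in Depletable Channels: Degree of Weakness}
\label{sec:degree}

We use the model of \cite{CGS16}. A \emph{graph} $G=(V,E)$ is directed and has no loops or parallel edges; cycles are allowed. No edge enters $s$, no edge leaves $t$, and every vertex lies on an $st$-walk, so $m\ge n-1$. We assume $(s,t)\notin E$, since otherwise the network can never be drained. Vertices other than $s$ and $t$ are \emph{inner}. A \emph{path} is a walk without repeated vertices. We write $|p|_X$ for the number of visits of a walk $p$ to a set $X$, repetitions included, and $u<v$ if there is a walk of positive length from $u$ to $v$.

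A \emph{charge} $\eta$ assigns a non-negative integer to each inner vertex. A \emph{flow} $\phi$ assigns non-negative integers to $st$-walks, so that $\sum_p\phi(p)\,|p|_{\{v\}}\le\eta(v)$ for each inner $v$. Its \emph{value} is $\sum_p\phi(p)$. It \emph{exhausts} the vertices where equality holds, and it is \emph{inhibiting} if every $st$-walk contains an exhausted vertex. Let $\ma_\eta$ be the largest value of a flow and $\mi_\eta$ the least value of an inhibiting flow. If $\ma_\eta>0$, then $1\le\mi_\eta\le\ma_\eta$.

\begin{definition}
The \emph{degree of weakness} of $G$ is $\rho(G)=\sup \ma_\eta/\mi_\eta$, taken over all charges with $\ma_\eta>0$. The graph is \emph{weak} if $\rho(G)>1$.
\end{definition}

A \emph{separator} is a set of inner vertices that meets all $st$-walks, and an \emph{mvs} is an inclusion-minimal separator. A separator $T$ is minimal exactly when each $x\in T$ has a \emph{private path}, i.e.\ an $st$-path that meets $T$ only in $x$. The \emph{height} $h(T)$ is the supremum of $|p|_T$ over all $st$-walks $p$. As in \cite{CGS16}, an mvs $T$ is \emph{critical} if $a<b$ for some $a,b\in T$, possibly equal; equivalently, if $h(T)\ge2$.

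\begin{theorem}
\label{thm:ratio}
$\rho(G)=\max\{h(T): T\mbox{ is an mvs of }G\}$. In particular, $\rho(G)$ is a positive integer or $\infty$.
\end{theorem}

The proof is a quantitative version of that of \cite[Theorem 1]{CGS16}, which is the case $\rho(G)>1$.

Theorem~\ref{thm:ratio} involves exponentially many separators and does not say what a non-weak graph looks like. To describe such graphs, recall that the \emph{two-terminal series-parallel} (TTSP) multigraphs are built from single directed edges by series and parallel compositions. The \emph{line graph} of a multigraph $H$ has the edges of $H$ as vertices, with an edge from $a$ to $b$ whenever $\fun{head}(a)=\fun{tail}(b)$.

\begin{definition}
A \emph{skeleton} of $G$ is a set $R\subseteq V$ containing $s$ and $t$ such that:
\begin{description}
\item[(S1)] $G[R]$ is the line graph of a TTSP multigraph, in which $s$ is the only edge leaving the source and $t$ the only edge entering the sink;
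\item[(S2)] if a walk of positive length from $a\in R$ to $b\in R$ has no internal vertex in $R$, then $(a,b)\in E$.
\end{description}
\end{definition}

\begin{theorem}
\label{thm:skeleton}
A graph is not weak if and only if it has a skeleton. In this case the skeleton is unique: it consists of $s$, $t$ and the vertices that belong to some mvs.
\end{theorem}

Sufficiency is an induction on the TTSP multigraph, and necessity follows from the algorithm of the next section. The series-parallel shape is related to a theorem of Gurvich \cite{Gur77,KLNSW93}: a monotone Boolean function is read-once if and only if each minterm and each maxterm share exactly one variable. We do not use that result, because we need a proof that can be executed in linear time.

\section{Checking Weakness in Linear Time}
\label{sec:linear}

The obstacle is to find the skeleton, since recognizing the vertices that belong to an mvs is NP-hard in general (Theorem~\ref{thm:hard}). We use a rule that finds them when the graph is not weak, and then we verify the outcome.

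Let $\fun{succ}(a)$ be the set of out-neighbours of $a$. Fix any spanning tree of $G$ directed towards $t$, and let $\tau(x)$ be its path from $x$ to $t$. An edge $(a,x)$ is \emph{principal} if $x$ is the only vertex of $\fun{succ}(a)$ on $\tau(x)$. Let $R$ be the set of vertices reachable from $s$ along principal edges, $F$ the set of principal edges with both ends in $R$, and $D=(R,F)$. Alg.~\ref{alg:weak} tests whether $R$ is a skeleton with $G[R]=D$.

\begin{algorithm}[t]
\caption{Checking weakness through a skeleton}
\label{alg:weak}
\begin{algorithmic}[1]
\STATE compute the tree, the principal edges and $D=(R,F)$
\STATE {\bf if} a vertex of $R$ lies on a cycle of $G$ {\bf then return} {\sc Weak}
\STATE {\bf if} two out-neighbourhoods of $D$ intersect but differ {\bf then return} {\sc Weak}
\STATE compute $H$, \fun{in} and \fun{out}
\STATE {\bf if} $\fun{head}(\fun{in}(u))\neq\fun{tail}(\fun{out}(v))$ for some $(u,v)\in E$ {\bf then return} {\sc Weak}
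\STATE {\bf if} $H$ is not TTSP {\bf then return} {\sc Weak}
\STATE {\bf return} {\sc not Weak}
\end{algorithmic}
\end{algorithm}

The objects of line 4 are defined as follows. The nodes of the multigraph $H$ are the distinct out-neighbourhoods of $D$ and one new node $\sigma$. Its edges are the elements of $R$. For $r\in R$, $\fun{head}(r)$ is the out-neighbourhood of $r$ in $D$. For $r\neq s$, $\fun{tail}(r)$ is the out-neighbourhood that contains $r$, which is unique by line 3; and $\fun{tail}(s)=\sigma$. Thus
\begin{equation}
\label{eq:line}
(a,b)\in F\iff\fun{head}(a)=\fun{tail}(b)\qquad(a,b\in R).
\end{equation}
This passage from a line graph to a multigraph, followed by a TTSP test, is the technique of Valdes, Tarjan and Lawler \cite{VTL82}.

For $r\in R$, let $\fun{in}(r)=\fun{out}(r)=r$. One search started from all of $R$ gives each $v\notin R$ the value $\fun{in}(v)=\fun{in}(u)$, where $u$ is its parent in the search. So $\fun{in}(v)$ is a vertex of $R$ that reaches $v$ without meeting $R$ again. A backward search defines $\fun{out}(v)$ symmetrically.

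\begin{theorem}
\label{thm:linear}
Alg.~\ref{alg:weak} decides whether $G$ is weak in time ${\cal O}(n+m)$. If it answers {\sc not Weak}, then $R$ is a skeleton. If it answers {\sc Weak}, then a critical mvs can be found in further time ${\cal O}(n+m)$.
\end{theorem}

The key fact is that a path of principal edges from $s$ to an inner vertex $r$ yields either an mvs containing $r$ or a critical mvs. A failure in line 2, 3 or 5 singles out a constant number of vertices, and we apply this fact to them. A failure in line 6 exposes a Wheatstone-like configuration in $H$.

\medskip\noindent{\bf Analysis\ }
The tree comes from a backward search from $t$. To find the principal edges, traverse the tree depth-first from $t$, keeping for every vertex $a$ the number of its out-neighbours on the current root path. On entering $x$, scan the edges $(a,x)$: such an edge is principal exactly when the counter of $a$ is zero. Then increment these counters, and decrement them on leaving $x$. Each edge is handled twice.

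Line 2 needs only the strongly connected components. For line 3, sort the adjacency lists of $D$, and then sort them lexicographically by radix sort, so that equal lists receive equal labels. It remains to check that the in-neighbours in $D$ of each vertex all carry one label. The labels also give $H$. Lines 4 and 5 take two searches and one scan of $E$, and line 6 is linear by \cite{VTL82}.

\section{Checking the Degree of Weakness}
\label{sec:xp}

We now ask whether $\rho(G)\le k$, for an integer $k\ge2$. We shall find a family of $n^{{\cal O}(k^2)}$ mvs's that contains one of height greater than $k$ whenever $G$ does.

Its members are the separators close to a connected set, a standard tool for enumerating separators \cite{KK98,SL97}. Let $N[S]$ consist of $S$ and all out-neighbours of its vertices. A set $S$ is \emph{$s$-connected} if $s\in S$ and all of $S$ is reachable from $s$ in $G[S]$. It is \emph{rooted} if, in addition, $t\notin N[S]$. For rooted $S$, let
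\[
T(S)=\{x\in N[S]:\mbox{some path from $x$ to $t$ has no other vertex in }N[S]\}.
\]
This is an mvs, computable in linear time (Lemma~\ref{lem:close} in the Appendix).

Fix a shortest path $\pi(u,v)$ whenever $v$ is reachable from $u$, with $\pi(u,u)$ trivial. An \emph{$r$-route} is a walk of the form $\pi(s,w_1)\,\pi(w_1,w_2)\cdots\pi(w_{r-1},w_r)$. There are at most $n^r$ of them. A \emph{$k$-candidate} is the vertex set either of one $(2k+3)$-route, or of the union of $k+1$ routes of which the $j$-th is a $(2j-1)$-route.

\begin{theorem}
\label{thm:xp}
Let $k\ge2$. Then $\rho(G)>k$ if and only if $h(T(S))>k$ for some rooted $k$-candidate $S$. Hence, whether $\rho(G)\le k$ can be decided in time ${\cal O}(k^2m\,n^{(k+1)^2})$.
\end{theorem}

To see the idea, fix an mvs $T$ and give each vertex a level: the largest number of visits to $T$ on a walk from $s$ to that vertex. Between two vertices outside $T$ that have the same finite level, \emph{every} walk avoids $T$. So we may use $\pi$ there without knowing $T$, and we only have to guess the edges where the level rises.

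\medskip\noindent{\bf Analysis\ }
The paths $\pi$ are computed in time ${\cal O}(nm)$. Since $\sum_{j=1}^{k+1}(2j-1)=(k+1)^2\ge2k+3$, there are at most $2n^{(k+1)^2}$ candidates. Each is assembled in time ${\cal O}(k^2n)$. The height of an mvs is infinite if one of its vertices lies on a cycle. Otherwise it is the weight of a heaviest path in the acyclic graph of strongly connected components, where vertices of the mvs weigh 1. So each candidate is tested in time ${\cal O}(m)$.

\medskip
Guessing a separate route for each of $k+1$ vertices may look wasteful. However, the resulting exponent has the right order.

\begin{theorem}
\label{thm:eth}
Unless ETH fails, there is no computable $f$ such that $\rho(G)\le k$ can be decided in time $f(k)\,n^{o(k^2)}$, even for acyclic graphs.
\end{theorem}

The reduction encodes a clique of size $q^2$ in the private paths of $q$ vertices, while no $st$-path has more than $3q$ inner vertices. A variant shows what happens without a bound on $k$.

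\begin{theorem}
\label{thm:hard}
Deciding whether $\rho(G)=\infty$ is NP-complete. For acyclic graphs, it is NP-hard to approximate $\rho(G)$ within $n^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$, and it is NP-complete to decide whether a given vertex belongs to an mvs.
\end{theorem}

The conclusion of \cite{CGS16} asks for an efficient way of finding an mvs through a prescribed vertex. By the last claim there is none, unless ${\rm P}={\rm NP}$. For undirected graphs, hardness of extending a vertex set to a minimal separator is known \cite{Ken23}.

\section{Inefficiency in Flow Networks: Checking Edge-Weakness}
\label{sec:edge}

In this section, edges have non-negative real capacities. A flow is a non-negative function on edges that respects the capacities and is conserved at inner vertices; it may contain circulations. It is \emph{saturating} if every $st$-walk has an edge whose flow equals its capacity. A graph is \emph{edge-weak} \cite{CGS16} if, for some capacities, it has a saturating flow that is not maximum.

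An acyclic graph is edge-weak if and only if it is not TTSP \cite[Theorem 9]{CGS16}. The general case reduces to this one. Call a vertex a \emph{gate} if it is an end of an edge between two different strongly connected components.

\begin{theorem}
\label{thm:edge}
A graph is not edge-weak if and only if each strongly connected component has exactly one gate and the gates induce a TTSP graph. Hence, edge-weakness can be checked in time ${\cal O}(n+m)$.
\end{theorem}

A component with two gates lets a circulation block an $st$-path, whereas a component with one gate has no influence on the value of a flow.

\section{Conclusion}

The degree of weakness measures exactly how much throughput uncoordinated routing can lose on a given topology. Degree 1 has an explicit structure and is recognized in linear time. Every other fixed bound $k$ is recognized in polynomial time, with an exponent of order $k^2$ that is optimal under ETH. We leave open the best constant in this exponent, and whether graphs of degree 2 admit a description comparable to Theorem~\ref{thm:skeleton}.

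\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{sec:degree}}

\proofof{Theorem~\ref{thm:ratio}}
($\le$) Let $\phi$ be an inhibiting flow for $\eta$, of value $\mi_\eta$. The exhausted vertices form a separator, which contains an mvs $T$. Each unit of any flow consumes charge in $T$, so
\[
\ma_\eta\le\sum_{v\in T}\eta(v)=\sum_p\phi(p)\,|p|_T\le h(T)\cdot\mi_\eta .
\]

($\ge$) Let $T$ be an mvs and $p$ an $st$-walk. Put $\eta(v)=|p|_{\{v\}}$ for $v\in T$, and $\eta(v)=|p|_V$ for the other inner vertices. One unit along $p$ is a flow that exhausts $T$, so $\mi_\eta=1$. Alternatively, send $\eta(v)$ units along a private path of each $v\in T$. The total is $|p|_T\le|p|_V$, so no charge is exceeded. Hence $\rho(G)\ge\ma_\eta\ge|p|_T$.
\qed

\begin{lemma}
\label{lem:skeleton}
If $R$ is a skeleton, then $G$ is not weak and $R\setminus\{s,t\}$ is the union of all mvs's.
\end{lemma}
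\begin{proof}
Let $H$ be the multigraph of (S1). A \emph{cut} is a set of edges of $H$ that meets all its source-to-sink paths. These paths are the $st$-walks of $G[R]$. By (S2), deleting the vertices outside $R$ from an $st$-walk of $G$ leaves an $st$-walk of $G[R]$. So a set $T$ of inner vertices is a separator exactly when $T\cap R$ is a cut. The mvs's are therefore the minimal cuts that avoid $s$ and $t$.

In a TTSP multigraph, each source-to-sink path meets each minimal cut exactly once. This follows by induction: a minimal cut of a series composition is a minimal cut of one part, and a minimal cut of a parallel composition is the union of a minimal cut of each part. So every mvs has height 1, and $\rho(G)=1$ by Theorem~\ref{thm:ratio}.

Finally, let $r\in R$ be inner and let $P$ be a source-to-sink path of $H$ through $r$. The edges outside $P$, together with $r$, form a cut that avoids $s$ and $t$. Every minimal cut inside it contains $r$.
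\qed
\end{proof}

\proofof{Theorem~\ref{thm:skeleton}}
Lemma~\ref{lem:skeleton} gives sufficiency and uniqueness. If $G$ is not weak, it has a skeleton by Theorem~\ref{thm:linear}, whose proof below does not use the present theorem.
\qed

\subsection{Proofs of Section \ref{sec:linear}}

Whether an mvs is critical can be tested in time ${\cal O}(m)$, by one search from the out-neighbours of its vertices.

\begin{lemma}
\label{lem:close}
\begin{description}
\item[(a)] If $S$ is rooted, then $T(S)$ is an mvs disjoint from $S$, computable in time ${\cal O}(m)$.
\item[(b)] If $S$ is rooted, $x\in T(S)$, $y\in N[S]$ and $x<y$, then $T(S)$ is critical.
\item[(c)] If $s,t\in X$ and $G[X]$ has no $st$-path, then an mvs disjoint from $X$ can be found in time ${\cal O}(m)$.
\item[(d)] If $S$ is $s$-connected and disjoint from an mvs $T$, then $S$ is rooted and $T\cap N[S]\subseteq T(S)$.
\end{description}
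\end{lemma}
\begin{proof}
On any walk from $N[S]$ to $t$, the last vertex in $N[S]$ belongs to $T(S)$. In particular, $T(S)$ meets every $st$-walk. A vertex $x\in T(S)$ differs from $t$ and has an out-neighbour outside $N[S]$, so $x\notin S$. A private path reaches $x$ through $S$ and continues outside $N[S]$. Hence $T(S)$ is an mvs. A backward search from $t$ that stops at the vertices of $N[S]$ computes it. This proves (a). For (b), a walk from $y$ to $t$ contains some $z\in T(S)$, and $x<z$.

For (c), let $S$ be the set of vertices reachable from $s$ in $G[X]$. Then $N[S]\cap X=S$, so $S$ is rooted and $T(S)$ avoids $X$.

For (d), every vertex of $N[S]\setminus T$ is reachable from $s$ in $G-T$. So it is not $t$, and it does not reach $t$ in $G-T$. In particular, $S$ is rooted. The vertices after $x\in T$ on its private path do reach $t$ in $G-T$, and hence lie outside $N[S]$.
\qed
\end{proof}

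\begin{lemma}
\label{lem:jump}
If $a<b<c$ and $(a,c)\in E$, then every mvs containing $b$ is critical.
\end{lemma}
\begin{proof}
The mvs contains a vertex $x$ of a walk $s\leadsto a\rightarrow c\leadsto t$. Either $x<b$ or $b<x$.
\qed
\end{proof}

\begin{lemma}
\label{lem:probe}
Given an inner vertex $r\in R$, we can find in time ${\cal O}(m)$ a rooted set $S$ such that $T(S)$ contains $r$ or is critical. We denote this mvs by $T_r$.
\end{lemma}
\begin{proof}
Take a path $s=a_0,a_1,\dots,a_j=r$ in $D$, and let $S_i=\{a_0,\dots,a_i\}$. Call $i\in\{1,\dots,j\}$ \emph{clean} if $a_i$ is the only vertex of $N[S_{i-1}]$ on $\tau(a_i)$. In that case $S_{i-1}$ is rooted, because $a_i\ne t$, and $a_i\in T(S_{i-1})$. The index 1 is clean, since $(s,a_1)$ is principal and no edge enters $s$. If all indices are clean, return $S_{j-1}$.

Otherwise, let $i+1$ be the first index that is not clean. Then $\tau(a_{i+1})$ contains a vertex $y\ne a_{i+1}$ of $N[S_i]=N[S_{i-1}]\cup\fun{succ}(a_i)$. As $(a_i,a_{i+1})$ is principal, $y\in N[S_{i-1}]$. Since $a_i<y$, the mvs $T(S_{i-1})$ is critical by Lemma~\ref{lem:close}(b). Return $S_{i-1}$.

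To find the clean indices, scan the edges leaving $a_0,\dots,a_j$ and label each vertex $y$ with the least $i$ such that $y\in N[S_i]$, or with $\infty$ if there is none. One traversal of the tree gives, for every $x\neq t$, the least label $\mu(x)$ on $\tau(x)\setminus\{x\}$. The index $i$ is clean exactly when $\mu(a_i)\ge i$.
\qed
\end{proof}

\begin{lemma}
\label{lem:missing}
Let $a,b\in R$ and $(a,b)\notin F$. If some walk of positive length from $a$ to $b$ has no internal vertex in $R$, then a critical mvs can be found in time ${\cal O}(m)$.
\end{lemma}
\begin{proof}
Find such a walk $W$ by a search. Note that $a\ne t$. If $a=s$, put $S'=\{s\}$. Otherwise compute $T_a=T(S)$. We are done if it is critical, so assume it is not. Then $a\in T(S)$ and, by Lemma~\ref{lem:close}(b), no $y$ with $a<y$ lies in $N[S]$. Put $S'=S\cup\{a\}$. In both cases $S'$ is $s$-connected, and
\begin{equation}
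\label{eq:after}
y\in N[S']\iff y\in\fun{succ}(a)\qquad\mbox{whenever }a<y.
\end{equation}
Extend $W$ to $t$ by $\tau(b)$, and let $c$ be the last occurrence of a vertex of $\fun{succ}(a)$ on the resulting walk. The second vertex of the walk is in $\fun{succ}(a)$, so $c$ exists and is not in the first position.

Suppose that $(a,c)$ is not principal. Then $c\ne t$, so $t\notin\fun{succ}(a)$ by the choice of $c$. By (\ref{eq:after}), $S'$ is rooted and $c\in T(S')$. Moreover, $\tau(c)$ contains another vertex of $\fun{succ}(a)$. So $T(S')$ is critical by Lemma~\ref{lem:close}(b).

Suppose that $(a,c)$ is principal. Then $c\in R$ and $c\ne b$. As $W$ has no internal vertex in $R$, the vertex $c$ comes strictly after $b$ on $\tau(b)$. So $a<b<c$ and $b$ is inner. By Lemmas~\ref{lem:jump} and~\ref{lem:probe}, $T_b$ is critical.
\qed
\end{proof}

\proofof{Theorem~\ref{thm:linear}}
The running time of Alg.~\ref{alg:weak} was established in Section~\ref{sec:linear}. We examine each line in which it can stop. A critical mvs proves weakness by Theorem~\ref{thm:ratio}, and a skeleton disproves it by Lemma~\ref{lem:skeleton}.

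\medskip\noindent{\it Line 2.}
If $r\in R$ lies on a cycle, then $r$ is inner and $r<r$. So $T_r$ is critical.

Assume from now on that this test is passed, so that $D$ is acyclic. Every vertex $a\ne t$ has a principal outgoing edge: take any $x\in\fun{succ}(a)$ and the last vertex of $\fun{succ}(a)$ on $\tau(x)$. Hence $t\in R$, and every vertex of $R$ lies on an $st$-path of $D$.

\medskip\noindent{\it Line 3.}
If the algorithm stops here, we obtain $(a,b),(a',b),(a,b')\in F$ with $(a',b')\notin F$. If $(a',b')\in E$, apply Lemma~\ref{lem:missing}. If $b'=a'$ or $b'<a'$, then $a<b'<b$, and $T_{b'}$ is critical by Lemmas~\ref{lem:jump} and~\ref{lem:probe}. Assume that neither case occurs.

Take paths $P:s\leadsto a$, $P':s\leadsto a'$, $Q:b\leadsto t$ and $Q':b'\leadsto t$ in $D$. The paths $P'$ and $Q'$ are disjoint, because $b'$ does not reach $a'$. Let $X$ be the set of their vertices. Since $P'Q$, $PQ'$ and $PQ$ are $st$-walks, every non-critical mvs $T$ satisfies
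\begin{equation}
\label{eq:exchange}
|X\cap T|=|P'Q|_T+|PQ'|_T-|PQ|_T=1.
\end{equation}
If $G$ has no edge from $P'$ to $Q'$, Lemma~\ref{lem:close}(c) gives an mvs disjoint from $X$. It is critical by (\ref{eq:exchange}).

Otherwise, let $(x,y)$ be such an edge; it differs from $(a',b')$. Let $Y$ be the $st$-path that follows $P'$ up to $x$ and $Q'$ from $y$. Put $v=a'$ if $x\ne a'$, and $v=b'$ otherwise. Then $v$ is an inner vertex of $X$ that is not on $Y$. An mvs containing $v$ also meets $Y$, and so violates (\ref{eq:exchange}). Hence $T_v$ is critical.

If this test is passed, $D$ is the line graph of $H$ by (\ref{eq:line}). So $H$ is acyclic, and each of its edges lies on a path from $\sigma$ to the node $\omega=\fun{head}(t)$. The only edge leaving $\sigma$ is $s$, and the only edge entering $\omega$ is $t$.

\medskip\noindent{\it Line 5.}
If the algorithm stops because of $(u,v)$, then by (\ref{eq:line}) Lemma~\ref{lem:missing} applies to the walk $\fun{in}(u)\leadsto u\rightarrow v\leadsto\fun{out}(v)$.

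Suppose that the test is passed. For $v\notin R$, the edge from the parent of $v$ in the forward search shows that $\fun{head}(\fun{in}(v))=\fun{tail}(\fun{out}(v))$. Along a walk $a,v_1,\dots,v_j,b$ with $j\ge0$, $a,b\in R$ and all $v_i\notin R$, we therefore get
\[
\fun{head}(a)=\fun{tail}(\fun{out}(v_1))=\fun{head}(\fun{in}(v_1))=\dots=\fun{tail}(b),
\]
so that $(a,b)\in F$. This proves both (S2) and $G[R]=D$.

\medskip\noindent{\it Line 6.}
We adapt the classical extraction of a Wheatstone graph \cite{Duf65,VTL82}. A series reduction merges the two edges at a node of in-degree and out-degree 1. A parallel reduction deletes one of two parallel edges. By \cite{VTL82}, these reductions can be applied exhaustively in linear time, and $H$ is TTSP exactly when the result $H'$ is a single edge. For each current edge we keep a path of $H$, its \emph{expansion}, as a linked list: a series reduction joins two lists and a parallel reduction discards one. Distinct expansions share no edge and no internal node, and their internal nodes are not in $H'$.

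Suppose that $H'$ is not a single edge, and order its nodes topologically. It has nodes other than $\sigma$ and $\omega$. The last of them has out-degree 1, and hence in-degree at least 2. So the first node $v$ of in-degree at least 2 exists and differs from $\omega$. Let $u$ be the last in-neighbour of $v$, and $u'$ another one. Then $u\ne\sigma$ and $u$ has in-degree 1, so it has an out-neighbour $w\ne v$. Choose paths in $H'$
\[
A:\sigma\leadsto u,\qquad A':\sigma\leadsto u'\rightarrow v,\qquad B:u\rightarrow w\leadsto\omega,\qquad B':v\leadsto\omega .
\]
The path $B$ avoids $v$, because no in-neighbour of $v$ comes after $u$. The path $A'$ avoids $u$, because $u'$ comes before $u$. The edges of $A\cup A'$ have their tails before $u$, and those of $B\cup B'$ do not. So these two unions share no edge, and their only common nodes are $u$ and $v$. All of this remains true after expanding the four paths into $H$.

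Let $e$ be the last edge of the expanded $A$, and $f$ the first edge of the expanded $B'$. Let $X\subseteq R$ consist of all other edges of the four expanded paths. It contains $s$, which lies on $A'$, and $t$, which lies on $B$. Deleting $e$ detaches $u$ from $A\cup A'$, and deleting $f$ detaches $v$ from $B\cup B'$. So $X$ contains no path from $\sigma$ to $\omega$, that is, $G[X]$ has no $st$-path.

Lemma~\ref{lem:close}(c) gives an mvs disjoint from $X$. It meets the $st$-paths $AB$ and $A'B'$, so it contains $e$ and $f$. The expansion of $(u,v)$ shows that $e<f$ in $G$. Hence this mvs is critical.

\medskip\noindent{\it Line 7.}
Here $G[R]=D$ is the line graph of the TTSP multigraph $H$, and (S2) holds. So $R$ is a skeleton.

\medskip
In each case, the critical mvs was built by a constant number of linear-time steps.
\qed

\subsection{Proofs of Section \ref{sec:xp}}

For a fixed mvs $T$, let $d(v)$ be the supremum of $|p|_T$ over the walks $p$ from $s$ to $v$. The function $d$ does not decrease along edges, and $d(t)=h(T)$.

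\begin{lemma}
\label{lem:route}
Let $j\ge1$ be an integer. If $z$ is reachable from $s$ in $G-T$ and $d(z)\le j-1$, then some $(2j-1)$-route ends at $z$ and avoids $T$.
\end{lemma}
\begin{proof}
A path from $s$ to $z$ in $G-T$ splits into at most $j$ maximal segments on which $d$ is constant. Replace each segment, say from $u$ to $v$, by $\pi(u,v)$. This path avoids $T$: we have $u\notin T$, and a later visit to $T$ would give $d(v)\ge d(u)+1$, although $d(v)=d(u)<\infty$. Each of the at most $j-1$ edges between segments is the unique shortest path between its ends. Padding with trivial paths gives a $(2j-1)$-route.
\qed
\end{proof}

\proofof{Theorem~\ref{thm:xp}}
The running time was established in Section~\ref{sec:xp}, and the ``if'' part follows from Theorem~\ref{thm:ratio}. For the converse, let $T$ be an mvs with $h(T)>k$. Every candidate is $s$-connected, so Lemma~\ref{lem:close}(d) applies to every candidate that avoids $T$.

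\medskip\noindent{\it Case 1: $k<d(v)<\infty$ for some vertex $v$.}
Take a walk from $s$ to $v$ with $d(v)$ visits to $T$, and let $x_1,\dots,x_{k+1}$ be the first $k+1$ of them. Then $d(x_j)=j$, since a better walk to $x_j$ would give a better walk to $v$. Let $z_j$ be the predecessor of $x_j$ on a private path of $x_j$. It is reachable from $s$ in $G-T$, and $d(z_j)\le j-1$. Lemma~\ref{lem:route} gives a $(2j-1)$-route to $z_j$ that avoids $T$. These $k+1$ routes form a candidate $S$ with all $x_j\in N[S]$. By Lemma~\ref{lem:close}(d), $S$ is rooted and $T(S)$ contains $x_1<\dots<x_{k+1}$. Hence $h(T(S))>k$.

\medskip\noindent{\it Case 2: every finite value of $d$ is at most $k$.}
Then $d(t)=\infty$. A walk with more than $|T|$ visits to $T$ repeats a vertex of $T$. So, whenever $d(v)=\infty$, some vertex of $T$ lies on a cycle and reaches $v$. Among the strongly connected components that contain a cycle and meet $T$, let $C$ be the first in a topological order. Every $z\notin C$ that reaches $C$ has $d(z)<\infty$, and hence $d(z)\le k$.

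Take a private path of a vertex of $T\cap C$, and let $(z,u)$ be the edge on which it enters $C$. Then $z$ is reachable from $s$ in $G-T$, and $d(z)\le k$. Lemma~\ref{lem:route} gives a $(2k+1)$-route to $z$ that avoids $T$.

Let $x$ be a vertex of $T\cap C$ at least distance from $u$. If $x=u$, pad the route with two trivial paths. Otherwise, let $y$ be the predecessor of $x$ on $\pi(u,x)$, and append $(z,u)$ and $\pi(u,y)$ to the route. The path $\pi(u,y)$ lies in $C$ and its vertices are closer to $u$ than $x$ is, so it avoids $T$. In both cases we obtain a $(2k+3)$-route that avoids $T$ and whose vertex set $S$ satisfies $x\in N[S]$. By Lemma~\ref{lem:close}(d), $S$ is rooted and $x\in T(S)$. As $x$ lies on a cycle, $h(T(S))=\infty$.
\qed

\medskip
The two hardness proofs share a gadget. Let $\Gamma$ be a simple undirected graph with $N\ge2$ vertices, in which we look for a clique of size $\kappa\le N$. For $1\le\alpha\le\kappa$, create two \emph{layers}
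\[
A_\alpha=\{a_{\alpha,u}:u\in V(\Gamma)\},\qquad B_\alpha=\{b_{\alpha,u}:u\in V(\Gamma)\}.
\]
Add a \emph{conflict edge} $a_{\alpha,u}\rightarrow b_{\beta,v}$ if $\alpha=\beta$ and $u\ne v$, or if $\alpha\ne\beta$ and $u,v$ are equal or non-adjacent in $\Gamma$. A \emph{selection} consists of one vertex from each of the $2\kappa$ layers. It spans no conflict edge exactly when it has the form $\{a_{\alpha,u_\alpha},b_{\alpha,u_\alpha}:1\le\alpha\le\kappa\}$, where $u_1,\dots,u_\kappa$ form a clique of size $\kappa$. We write $Y\Rightarrow Z$ for the set of all edges from $Y$ to $Z$.

\proofof{Theorem~\ref{thm:eth}}
Under ETH, the existence of a clique of size $\kappa$ cannot be decided in time $g(\kappa)N^{o(\kappa)}$ for any computable $g$ \cite{CHKX06}. By adding universal vertices, we may assume $\kappa=q^2$; this multiplies $\kappa$ by at most 4. Index the layers by pairs $(i,j)$ with $1\le i,j\le q$. Add vertices $s,t,x_1,\dots,x_q$, the edges $x_i\rightarrow x_{i+1}$ for $i<q$, and for every $i$ the \emph{row}
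\[
s\Rightarrow A_{(i,1)}\Rightarrow\cdots\Rightarrow A_{(i,q)}\Rightarrow x_i\Rightarrow B_{(i,1)}\Rightarrow\cdots\Rightarrow B_{(i,q)}\Rightarrow t .
\]
The resulting graph $G$ is acyclic and has $2q^2N+q+2$ vertices. We claim that $\rho(G)\ge3q$ if and only if $\Gamma$ has a clique of size $\kappa$.

{\it (If)} Let $X$ consist of $s$, $t$ and the selection given by the clique. Then $G[X]$ has no $st$-path. Adding any other vertex to $X$ creates one. For $x_i$, use row $i$. For an unselected vertex of $A_\alpha$, use its conflict edge to $b_{\alpha,u_\alpha}$. For an unselected vertex of $B_\alpha$, use its conflict edge from $a_{\alpha,u_\alpha}$. So $V\setminus X$ is an mvs. It is visited $3q$ times by a path that takes unselected vertices in the $A$-layers of row 1, then $x_1,\dots,x_q$, and then unselected vertices in the $B$-layers of row $q$.

{\it (Only if)} An $st$-path has at most $q$ vertices in $A$-layers and at most $q$ in $B$-layers. So an mvs $T$ of height at least $3q$ contains every $x_i$. A private path of $x_i$ avoids the other $x_j$, and hence takes one vertex from each layer of row $i$. Together, these $q$ paths define a selection. In $G-T$, its $A$-vertices are reachable from $s$ and its $B$-vertices reach $t$. So it spans no conflict edge, and it yields a clique.

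With $k=3q-1$, an algorithm running in time $f(k)\,n^{o(k^2)}$ would thus solve the clique problem in time $g(\kappa)N^{o(\kappa)}$.
\qed

\proofof{Theorem~\ref{thm:hard}}
Both decision problems are in NP. The certificate is an mvs that contains, respectively, a vertex on a cycle or the given vertex.

For hardness, add to the gadget the vertices $s$ and $t$, a path $x_1\rightarrow\dots\rightarrow x_M$, and the edges
\[
s\Rightarrow A_1\Rightarrow\cdots\Rightarrow A_\kappa\Rightarrow\{x_1,\dots,x_M\}\Rightarrow B_1\Rightarrow\cdots\Rightarrow B_\kappa\Rightarrow t .
\]
This graph is acyclic. If $\Gamma$ has a clique of size $\kappa$, then, as in the previous proof, the unselected inner vertices form an mvs. It contains every $x_i$, so $\rho(G)\ge M$. Conversely, if some $x_i$ lies in an mvs, then its private path crosses all layers and, as before, defines a selection without conflict edges. So, when there is no clique, no mvs contains any $x_i$, and $\rho(G)\le2\kappa$.

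Taking $M=1$ proves that membership in an mvs is NP-hard. Next, take $M=2$ and add the edge $x_2\rightarrow x_1$. The argument above is unaffected, and $\rho(G)=\infty$ exactly when the clique exists. Finally, let $n_0=2\kappa N+2$ and take $M=n_0^c$, for a fixed integer $c>1/\varepsilon$. Then $n\le2M$, and the two cases differ by a factor of at least $M/(2\kappa)\ge M^{1-1/c}$. This exceeds $n^{1-\varepsilon}$ for all large $n_0$.
\qed

\subsection{Proofs of Section \ref{sec:edge}}

\proofof{Theorem~\ref{thm:edge}}
Every strongly connected component has a gate, because every vertex lies on an $st$-walk.

Suppose that a component $C$ has at least two gates. It has both entering and leaving edges, and we can choose an edge entering at $u$ and an edge leaving from $v$ with $u\ne v$. Joining them by a path inside $C$ and extending to $s$ and $t$ gives an $st$-path $P$ with an edge $e$ inside $C$. Let $Z$ be a cycle through $e$. Give capacity 1 to the edges of $P\cup Z$, and 0 to all others. The unit circulation on $Z$ has value 0. Its unsaturated edges form a proper subset of the edges of $P$, so it is saturating. Since $P$ can carry a flow of value 1, $G$ is edge-weak.

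Suppose now that each component has one gate, and let $K$ be the subgraph induced by the gates. Its edges are exactly the edges between different components, so $K$ is an acyclic $st$-graph. Summing the conservation equations over each component shows that a flow of $G$ restricts to a flow of $K$ with the same value. A saturating flow restricts to a saturating one, because $st$-walks of $K$ are $st$-walks of $G$. A flow of $K$ extends by zero to $G$, so the maximum values agree. Hence, if $G$ is edge-weak, so is $K$. The converse follows by giving capacity 0 to all edges outside $K$. By \cite[Theorem 9]{CGS16}, $K$ is edge-weak exactly when it is not TTSP.

Components and gates are found in linear time, and the TTSP test is linear by \cite{VTL82}.
\qed

\end{document}
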